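# Tracking states over noisy, rate-constrained links: How fast must noise accumulate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of a node running lazy mirror descent moves by a bounded amount per iteration, but can grow without bound. Saha, Rini, Rao and Goldsmith let neighbors follow this state by exchanging quantized differences, and observed that channel noise then accumulates in the neighbor's copy. We ask how much accumulation is unavoidable when, as in their work, only the noise variance is known and transmissions are not acknowledged. Over $K$ iterations at constant power, plain differential exchange has mean error of order $\sqrt K$. We prove that the optimal order is $\sqrt{\log K}$. This follows from a general law, sharp up to universal constants in every dimension: the powers needed to meet error targets at different noise levels add in quadrature. The same law gives the optimal error under every quasi-static fading distribution, which is of order $(\log K)^{3/2}$ for Rayleigh fading. Our scheme is causal, uses one bit per dimension and never saturates. The converse allows unlimited rate and delay. As an application, lazy mirror descent attains a suboptimality gap of order $K^{-1/2}(\log K)^{1/4}$ at constant power, even under biased and correlated link noise.

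**Index Terms:** Decentralized optimization; Differential exchanges; Noise accumulation; Joint source-channel coding.

## I. Introduction

Many decentralized algorithms require each node to keep a running copy of its neighbors' states. In lazy mirror descent [1], the state is a sum of past subgradients, so it soon outgrows any fixed quantizer range or power budget. A natural remedy is to transmit its changes. Saha et al. [2] do this in their algorithm DLMD-DiffEx, and point out that the receiver then adds up all past channel noise along with the changes. They respond by raising the transmit power and by trusting the copy less as time goes on.

In this work, we ask whether the accumulation is caused by the scheme or by the link. The model of [2] deliberately leaves the noise distribution unspecified. Under that uncertainty, how accurately can any scheme maintain the copy? We find that the mean error must diverge, but only as the square root of the logarithm of the horizon.

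### A. Relevant prior work

Consensus over noisy links is commonly stabilized with diminishing mixing weights; see [3] and the survey [4]. Such methods limit the influence of a noisy copy, but do not determine how accurate the copy can be.

Berger [5] noted that channel errors make a receiver lose track of a differentially encoded Wiener process. For a known memoryless channel of sufficient quality, anytime codes [6] and trajectory codes [7] keep the tracking error bounded. These guarantees rely on long stretches of bad noise being exponentially rare, which a variance bound does not ensure.

Transmission at an unknown noise level has been studied through expected distortion under fading [8] and through distortion-noise profiles [9]–[11]. These works are the closest to ours in formulation. They treat blocks of independent source samples, mainly Gaussian ones. Here the source is an arbitrary sequence with bounded increments, revealed causally. We know of no earlier matching bounds for this problem.

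We borrow three ideas. Coding each scale against a coarser one comes from pyramid coding [12]. Square summability of the deviations of a Lipschitz function from linearity is classical [13], [14], as is the use of a stopped martingale to show that it is sharp. Our Lemma 3 is a low-SNR form of the converse for the Gaussian broadcast channel [15]. We prove the versions that we need.

### B. Our contributions

1. We introduce *Multiscale Differential Exchange* (MS-DiffEx) and bound its error under arbitrary noise (Thm. 1).
2. We prove a matching converse for all schemes without feedback (Thm. 2).
3. We deduce the $\sqrt{\log K}$ law for finite-variance noise, the achievable error profiles over Gaussian noise levels, and the optimal error under quasi-static fading (Cors. 1–3).
4. We run lazy mirror descent over MS-DiffEx on any connected network (Thm. 3). At constant power, the gap is $O(K^{-1/2}(\log K)^{1/4})$. The corresponding bound stated in [2] is $O(K^{-1/4}\log K)$, and we show that this bound fails because of accumulated noise (Prop. 1).

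### C. Notation

We write $[K]=\{1,\dots,K\}$ and $J=\lfloor\log_2K\rfloor$. The norm $\|\cdot\|$ is Euclidean, and information is measured in nats. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $A\asymp B$ if $cB\le A\le CB$.

### D. Organization of the paper

Sec. II gives the model and Sec. III the preliminaries. Sec. IV describes MS-DiffEx. The results appear in Sec. V, and Sec. VI outlines their proofs. Secs. VII and VIII contain remarks and conclusions. Complete proofs are in the appendices.

## II. System model

### A. Decentralized optimization setting

The $N$ nodes of a connected undirected graph minimize $f=\frac1N\sum_if_i$ over a closed convex set $\mathcal X\subseteq\mathbb R^d$ containing $0$. Node $i$ has a subgradient oracle for the convex, $L$-Lipschitz function $f_i$. Some minimizer $x^*$ satisfies $\|x^*\|\le R$.

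Sums of subgradients have bounded increments but no useful statistical model. We therefore call $z(0),\dots,z(K)\in\mathbb R^d$ a *state sequence of speed $L$* if
$$z(0)=0,\qquad \|z(k)-z(k-1)\|\le L\quad\text{for } k\in[K].$$

### B. Communication setting

At iteration $k$, a link turns its input $s(k)\in\mathbb R^d$ into $r(k)=s(k)+n(k)$. Its two ends share a random seed $\xi$. A *scheme* computes $s(k)$ from $\xi$ and $z(1),\dots,z(k)$. It computes the receiver's estimate $\tilde y(k)$ from $\xi$ and $r(1),\dots,r(k)$. For every seed and state sequence, we require
$$\frac1K\sum_{k\in[K]}\|s(k)\|^2\le \mathsf P,\qquad s(k)\in\mathcal S_k,\quad \log_2|\mathcal S_k|\le d. \tag{1}$$
The constellation $\mathcal S_k$ may depend on the seed but not on the state. Power and rate are measured as in [2, Eqs. (3), (4)], with one bit per dimension.

By *Gaussian noise of level $v$* we mean i.i.d. vectors $n(k)\sim\mathcal N(0,(v\mathsf P/d)I_d)$. Thus $v$ is the inverse of the signal-to-noise ratio (SNR).

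### C. Performance evaluation

The *mean tracking error* is
$$\mathsf D=\frac1K\sum_{k\in[K]}\mathbb E\|\tilde y(k)-z(k)\|.$$
Time-averaged first moments of this kind enter the convergence bounds for lazy mirror descent [1]. For a class of noise distributions, $\mathsf D^*$ denotes the infimum over schemes of the supremum of $\mathsf D$ over that class and over state sequences of speed $L$.

For optimization with iterates $x_i(k)$, we use the *expected suboptimality gap*
$$\mathsf e(K)=\max_i\ \mathbb Ef\Big(\frac1K\sum_{k\in[K]}x_i(k)\Big)-f(x^*).$$

## III. Preliminaries

### A. Differential exchanges and noise accumulation

In DLMD-DiffEx, the transmitter keeps a proxy $y(k)$ for its state. It quantizes $z(k)-y(k-1)$ with resolution $\Delta$ and range $U$, adds the result to the proxy, and transmits it with gain $\alpha(k)$. The receiver divides by the gain and sums, which gives
$$\tilde y(k)=z(k)+(\text{quantization error})+\sum_{t\in[k]}\frac{n(t)}{\alpha(t)}. \tag{2}$$
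Node $i$ then uses a mixing matrix $(P_{ij})$ and a confidence sequence $\beta(k)$ to update
$$z_i(k+1)=z_i(k)+\beta(k)\sum_{j\ne i}P_{ij}\big(\tilde y_{ij}(k)-z_i(k)\big)+g_i(k). \tag{3}$$
Theorem 1 of [2] takes $\alpha(k)=\sqrt{c_1}k^{\tau/2}$ and $\beta(k)=c_0k^{-\gamma}$ with $\tau+2\gamma=1$. It bounds the gap, conditioned on no quantizer saturating, by $O(K^{-(1-\gamma)/2}\log K)$, uniformly in $U$ for fixed $\Delta$.

The proof treats the sum in (2) as having mean zero given the past. However, all but one of its terms belong to the past, and they act as a persistent bias.

**Proposition 1.** *Consider two nodes with $f_1(x)=f_2(x)=x$ on $[-1,1]$, exact gradients, the quadratic proximal function, $P_{ij}=1/2$, and i.i.d. $\mathcal N(0,\sigma^2)$ link noise. Fix $\sigma,\Delta,c_0,c_1>0$, $\gamma\in(0,1/2]$ and $\tau=1-2\gamma$. There is $\epsilon_0>0$ such that, for every $K$ and all sufficiently large $U$, the gap of DLMD-DiffEx conditioned on no saturation is at least $\epsilon_0$.*

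### B. Finite-range quantizers and on-off codes

**Lemma 1.** *The unit ball of any norm on $\mathbb R^{2d}$ contains a finite set $\mathcal Q\ni0$ that is within distance $1/4$ of every point of the ball. There is a map $\mathrm{code}:\mathcal Q\to\{0,1\}^{64d}$ with $\mathrm{code}(0)=0$ and pairwise Hamming distances at least $16d$.*

*Proof.* Take a maximal $1/4$-separated subset containing $0$. Comparing volumes gives $|\mathcal Q|\le9^{2d}$. By Hoeffding's inequality, a Hamming ball of radius $16d$ holds at most a fraction $e^{-8d}$ of all words. Greedy selection, starting from the zero word, therefore yields at least $e^{8d}\ge81^d$ codewords. ∎

### C. Forecasts on dyadic blocks

Set $z(k)=0$ for $k<0$ and $z(k)=z(K)$ for $k>K$. Let $M=2^{21}$ and $m_h=M2^h$.

A *block of scale* $h\in\{0,\dots,J\}$ is an interval $B=(a,a+m_h]$, where $a$ is a multiple of $m_h$ and $0\le a<K$. It is *initial* if $a=0$. The only block of scale $J$ is initial. Hence every non-initial block $B$ has a *parent* $B^+$, the block of the next scale that contains it.

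For an affine function $W:\mathbb R\to\mathbb R^d$, let $\|W\|_B$ be the maximum of $\|W\|$ on $[a,a+m_h]$. This maximum is attained at an endpoint. We identify $W$ with its two endpoint values and apply Lemma 1 to this norm.

The *forecast* $F_B$ is the affine function that agrees with $z$ at times $a-2m_h$ and $a-m_h$. It vanishes if $B$ is initial. Both $F_B$ and $z$ have speed $L$, so
$$\|F_B(k)-z(k)\|\le4Lm_h\qquad\text{for } a\le k\le a+m_h. \tag{4}$$
Summed over all scales, the corrections between forecasts satisfy a bound that does not grow with the number of scales.

**Lemma 2.** *For every state sequence of speed $L$,*
$$\sum_{B\text{ non-initial}}\frac{\|F_B-F_{B^+}\|_B^2}{|B|}\le2^{14}L^2K.$$

## IV. The MS-DiffEx algorithm

MS-DiffEx exchanges differences between consecutive *scales*. Each difference is used on one block and then discarded, so a decoding error expires with its block.

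### A. Operation of one link

The design parameters are *weights* $\omega_0,\dots,\omega_J>0$ with $\sum_j\omega_j^2\le1$. The weight $\omega_j$ controls the protection against noise of level $2^j$.

Let $l_h$ be the least integer $l\ge0$ such that $h-4l<0$ or $4^{-l}<\omega_{h-4l}$. Then $1\le l_h\le h/4+1$. A difference at scale $h$ is described by $l_h$ digits. For $0\le l<l_h$, the digits of *stream* $(h,l)$ have range and amplitude
$$\rho_{h,l}=24Lm_h4^{-l},\qquad \alpha_{h,l}=4\sqrt{2^{h-4l}\mathsf P/d}. \tag{5}$$

Group the iterations into *slots* of length 64. In increasing order of $h$, give each stream a residue class of slots modulo $m_h/64$, disjoint from the earlier classes. A free class always exists, since each modulus divides the next and the total density is at most $\sum_h(h/4+1)64/m_h=160/M<1$.

Finally, shift all classes by the seed $\xi$, which is uniform modulo $m_J/64$. Each block of scale $h$ then contains exactly one slot of stream $(h,l)$, and this slot is uniform among the block's slots. Unused slots are silent.

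> **Algorithm 1: MS-DiffEx**
>
> **Transmitter.** Set the proxy $Y_B=0$ for initial blocks. For every other block $B=(a,a+m_h]$, do the following at time $a-m_h$.
>
> 1. Form the differential $W_B=F_B-Y_{B^+}$, and set $W\leftarrow W_B$.
> 2. For $l=0,\dots,l_h-1$:
>    - If $\|W\|_B\le\rho_{h,l}/4$, set $q_{B,l}=0$. Otherwise, let $q_{B,l}$ be a point of $\mathcal Q$ nearest to $W/\rho_{h,l}$.
>    - Set $W\leftarrow W-\rho_{h,l}q_{B,l}$.
> 3. Set $Y_B=Y_{B^+}+\sum_l\rho_{h,l}q_{B,l}$.
> 4. For each $l$, send $\alpha_{h,l}\,\mathrm{code}(q_{B,l})$ in the slot of stream $(h,l)$ within $(a-m_h,a]$.
>
> **Receiver.** Decode each digit by minimum Euclidean distance to get $\tilde q_{B,l}\in\mathcal Q$. Output
> $$\tilde y(k)=\sum_{B\ni k,\ B\text{ non-initial}}\ \sum_l\rho_{h,l}\,\tilde q_{B,l}(k),$$
> where $h$ is the scale of $B$.

Both $s(k)$ and $\tilde y(k)$ depend only on states before time $k$.

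### B. Operation of the network

A node can relay an estimate after limiting its speed. Suppose that a link carries a sequence $u$ of speed $\kappa$, using MS-DiffEx with $\kappa$ in place of $L$. The receiver forms the *follower* $\hat u$. It starts at $0$, and at iteration $k$ it moves straight toward $\tilde y(k)$ until it arrives or has traveled a distance $\kappa+L$.

Fix a rooted spanning tree. Let $g_i(k)$ be the oracle's answer to node $i$ at $x_i(k)$, with $x_i(1)=0$. Node $i$ forms
$$u_i(k)=\sum_{t\in[k]}g_i(t)+\sum_{i'\text{ child of }i}\hat u_{i'}(k)$$
and sends it to its parent. The root sets $w_i=u_i$, and every other node takes $w_i$ to be the follower of its parent's $w$. Each node sends $w_i$ to its children and updates
$$x_i(k+1)=\Pi_{\mathcal X}\big(-\eta\,w_i(k)/N\big), \tag{6}$$
where $\Pi_{\mathcal X}$ is the Euclidean projection.

By induction, $u_i$ has speed $(2N_i-1)L$, where $N_i$ is the size of the subtree of $i$. Similarly, $w_i$ has speed $(2N-1+\mathrm{depth}(i))L$. All speeds are thus at most $3NL$, and each directed link carries at most one sequence.

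## V. Tracking and convergence analysis

### A. Assumptions

**Assumption 1.** The channel noise is independent of the seeds. It may be biased and arbitrarily dependent across coordinates, iterations and links.

**Assumption 2** (for Thm. 3 only). We have $\|g_i(k)\|\le L$. Given the seeds, the channel noise and the oracle answers before iteration $k$, the mean of $g_i(k)$ lies in $\partial f_i(x_i(k))$.

### B. Main results

**Theorem 1 [Upper bound on the tracking error].** *MS-DiffEx never saturates and satisfies (1). Its error obeys*
$$\mathsf D\le CL\Big(1+\sum_{j=0}^J\frac{2^j\pi_j}{\omega_j}\Big),\qquad \pi_j=\frac1K\sum_{k\in[K]}\Pr\big[\|n(k)\|^2\ge2^j\mathsf P\big]. \tag{7}$$
*This holds even if the state sequence depends on the noise and the seed.*

**Theorem 2 [Lower bound on the tracking error].** *Fix any transmitter satisfying the power constraint in (1). It may have unlimited rate and know the whole state sequence in advance. For $12\le j\le J$, fix any receiver for Gaussian noise of level $2^j$, possibly noncausal, and let $\mathsf D_j$ be its error. For all $p_{12},\dots,p_J\ge0$, there is a single state sequence of speed $L$ for which*
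$$\sum_{j=12}^Jp_j\mathsf D_j\ge cL\Big(\sum_{j=12}^J(2^jp_j)^{2/3}\Big)^{3/2}.$$

The first consequence answers the question in the title.

**Corollary 1 [Finite variance].** *Let $K\ge2^{24}$ and $\nu=d\sigma^2/\mathsf P\le\sqrt K$. For the class of noises with $\frac1K\sum_k\mathbb E\|n(k)\|^2\le d\sigma^2$,*
$$cL\nu\sqrt{\log K}\le\mathsf D^*\le CL\big(1+\nu\sqrt{\log K}\big).$$
*Moreover, the worst-case value of $\frac1K\sum_k\mathbb E\|\tilde y(k)-z(k)\|^2$ is at least $cL^2\nu K$ for every scheme. Both lower bounds hold already for zero-mean noise that has covariance $\sigma^2I_d$ and is uncorrelated over time.*

Thus the linear growth of the variance in (2) at constant gain cannot be improved. The first moment, which is the one needed for optimization, can be improved exponentially.

**Corollary 2 [Achievable error profiles].** *The worst-case errors $D_j$ of any scheme at the Gaussian levels $2^j$ satisfy*
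$$\sum_{j=12}^J\Big(\frac{2^jL}{D_j}\Big)^2\le C.$$
*Conversely, if positive numbers $D_0,\dots,D_J$ satisfy $\sum_{j=0}^J(2^jL/D_j)^2\le1$, then one choice of weights gives error at most $CD_j$ at every level $2^j$.*

**Corollary 3 [Quasi-static fading].** *Let the noise be Gaussian with a random level $V$ that is fixed over the horizon and unknown to the transmitter. Put $p_j=\Pr[2^j\le V<2^{j+1}]$ for $j<J$ and $p_J=\Pr[V\ge2^J]$. Whether or not the receiver knows $V$,*
$$L+\mathsf D^*\asymp L\Big[1+\Big(\sum_{j=0}^J(2^jp_j)^{2/3}\Big)^{3/2}\Big].$$

**Theorem 3 [Upper bound on the suboptimality gap].** *Suppose that $1+\sum_j2^j\pi_j/\omega_j\le\Gamma$ on every link. With $\eta=R/(NL\sqrt{\Gamma K})$, the algorithm of Sec. IV-B satisfies*
$$\mathsf e(K)\le CNRL\sqrt{\Gamma/K}.$$
*For the noise class of Cor. 1, equal weights allow $\Gamma=1+2\nu\sqrt{J+1}$.*

### C. System design implications

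**Power control.** If only the variance is known, keeping $\mathsf D=O(L)$ takes power of order $d\sigma^2\sqrt{\log K}$, and this suffices. In contrast, by Cauchy–Schwarz, bounding the variance of the sum in (2) requires the average of $\alpha(k)^2$ to be at least of order $K$.

**Serving several noise levels.** Let $\sigma_j^2=2^j\mathsf P/d$ and $\mathsf P_j=Ld\sigma_j^2/D_j$. In the range of Cor. 2, $\mathsf P_j$ is the order of the power needed to meet the $j$th target alone. Meeting all targets takes power of order $(\sum_j\mathsf P_j^2)^{1/2}$. A separate transmission for each target would spend $\sum_j\mathsf P_j$.

**Fading.** Inverting a quasi-static Rayleigh gain at the receiver gives $V=\nu/E$, with $E$ a standard exponential variable. Then $2^jp_j\asymp\nu$ whenever $2^j\ge\nu$. For fixed $\nu$ and large $K$, Cor. 3 gives $\mathsf D^*\asymp L\nu(\log K)^{3/2}$.

For a general law of $V$, the optimal error stays bounded as $K\to\infty$ exactly when
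$$\sum_{j\ge0}\big(2^j\Pr[2^j\le V<2^{j+1}]\big)^{2/3}<\infty.$$
Even a known noise distribution of finite variance can fail this test. If $\Pr[V=2^j]\propto2^{-j}j^{-3/2}$ for $j\ge1$, the optimal error grows as $(\log\log K)^{3/2}$.

**Lighter tails.** Let $X_k=\|n(k)\|^2/\mathsf P$ and choose $\omega_j=1/(j+2)$. The sum in (7) is then at most $C\max_k\mathbb E[X_k\log(2+X_k)]$. When this is bounded, as for Gaussian noise at any fixed SNR, Thm. 3 gives the rate $K^{-1/2}$.

## VI. Proofs sketch

Consider equal weights $\omega\approx J^{-1/2}$ and $L=1$. A differential on a block of length $m$ is rounded to a resolution of about $\omega m$. It is sent with energy proportional to its squared norm divided by $m$. By Lemma 2, the exact differentials cost constant power in total. Rounding adds about $\omega^2$ per scale, so $J^{-1/2}$ is the coarsest affordable relative resolution.

Rounding is also what lets the receiver remove noise. Noise of level $v$ can corrupt the last digit only on blocks with $m\omega^2\lesssim v$. The resulting errors form a geometric series whose largest term is about $v/\omega=v\sqrt J$.

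For the converse, we build a random state with slopes of order $J^{-1/2}$ and independent signs at about $J$ scales. The slopes add like a random walk, so the state can be kept Lipschitz. A receiver whose error is well below $v\sqrt J$ at level $v$ recovers most of the signs at a matching scale. The broadcast converse shows that the power budget cannot support this at most levels simultaneously.

For Thm. 3, every node estimates the same sum of subgradients. Tracking errors perturb the points at which subgradients are evaluated. They are never added into that sum, as they are in (3).

## VII. Additional remarks

**Feedback.** Thm. 2 concerns exchanges without acknowledgments, such as those of [2]. A return link could reveal a static noise level to the transmitter, and we do not determine the optimal error in that case. Thm. 2 is also not a lower bound for optimization, and we do not claim that the factors $N$ and $\Gamma$ in Thm. 3 are optimal.

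**The seed.** The seed has $O(\log K)$ bits and only hides the positions of the slots. If the norms $\|n(k)\|$ are identically distributed, the proof of Thm. 1 works with $\xi=0$.

**Practicality.** Our constants are large and have not been optimized. The searches over $\mathcal Q$ take time exponential in $d$. Running the scalar scheme on each coordinate avoids this, at the price of dimension factors in the error. As in [2], power is averaged over the horizon, and peak power is not constrained.

## VIII. Conclusions

We determined, up to universal constants, how accurately a state with bounded increments can be tracked over a one-way link with uncertain noise. Under a variance bound alone, the mean error must grow as $\sqrt{\log K}$, whatever the data rate. Exchanging differences across scales attains this growth with one bit per dimension. It also lets lazy mirror descent run at constant power within a factor $(\log K)^{1/4}$ of the noiseless rate in $K$.

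## Appendix A: Proof of Proposition 1

First use the unbounded quantizer with grid $\Delta(\mathbb Z+\frac12)$. Summing (3) over both nodes, with $z_i(1)=0$, and using (2) gives
$$z_1(k+1)+z_2(k+1)=2k+Q_k+G_k.$$
The quantization term satisfies $|Q_k|\le c_0\Delta k$. The noise term is
$$G_k=\frac12\sum_{t\in[k]}\frac{n_{12}(t)+n_{21}(t)}{\alpha(t)}\sum_{t'=t}^k\beta(t').$$
It is a centered Gaussian variable with variance at least
$$\frac{\sigma^2c_0^2}{2c_1}k^{-\tau-2\gamma}\sum_{t\in[k]}(k-t+1)^2\ge\frac{\sigma^2c_0^2}{6c_1}k^2.$$
Hence $\Pr[G_k\le-(2+c_0\Delta)k]\ge p$ for some $p>0$ independent of $k$.

On this event, some node has $z_i(k+1)\le0$. Its primal iterate is the projection of a nonnegative number, so $f(x_i(k+1))-f(x^*)\ge1$. The same holds for the initial iterate $0$. Since $f$ is linear and all gaps are nonnegative, $\mathsf e(K)\ge p/2$.

The finite quantizer of resolution $\Delta$ agrees with the unbounded one until it saturates. For fixed $K$, the probability of saturation tends to zero as $U\to\infty$. Gaps lie in $[0,2]$, so $\epsilon_0=p/4$ works. ∎

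## Appendix B: Proof of Lemma 2

Take $L=1$. For all $h\ge0$ and $t\in\mathbb Z$, let $\mu_h(t)=\big(z(tm_h)-z((t-1)m_h)\big)/m_h$, and define
$$E_h=m_h\sum_t\|\mu_h(t)\|^2,\qquad S_h=m_h\sum_t\|\mu_h(t+1)-\mu_h(t)\|^2.$$
Jensen's inequality gives $E_h\le K$, and so $S_h\le4K$.

Write $\mu_h(t)=\mu_{h+1}(\lceil t/2\rceil)+\zeta_h(t)$. The first term averages $\mu_h$ over pairs, so $m_h\sum_t\|\zeta_h(t)\|^2=E_h-E_{h+1}$. The first term also has the same nonzero jumps as $\mu_{h+1}$. The triangle inequality therefore gives
$$\sqrt{S_h}\le\sqrt{S_{h+1}/2}+2\sqrt{E_h-E_{h+1}}.$$
Iterating yields $\sqrt{S_h}\le2\sum_{t\ge0}2^{-t/2}\sqrt{E_{h+t}-E_{h+t+1}}$. By Minkowski's inequality,
$$\sum_hS_h\le\Big(\frac2{1-2^{-1/2}}\Big)^2E_0\le47K. \tag{8}$$

Now let $m=m_h$ and $B=(bm,(b+1)m]$, and put
$$\Delta_B=\sum_{t=b-4}^{b-2}\|\mu_h(t+1)-\mu_h(t)\|.$$
The forecast $F_B$ has slope $\mu_h(b-1)$. The forecast $F_{B^+}$ interpolates $z$ either at $(b-4)m$ and $(b-2)m$, or at $(b-5)m$ and $(b-3)m$.

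In both cases, the two slopes differ by at most $\Delta_B$, and the values at the later interpolation point differ by at most $m\Delta_B$. That point is within $4m$ of both ends of $B$. Hence $\|F_B-F_{B^+}\|_B\le5m\Delta_B$.

Each $\Delta_B$ has three terms, and each term occurs for at most three blocks. By Cauchy–Schwarz, scale $h$ contributes at most $25\cdot9\,S_h$. The lemma follows from (8), since $225\cdot47<2^{14}$. ∎

## Appendix C: Proof of Theorem 1

Take $L=1$. Sums over $B$ range over non-initial blocks.

### A. The quantizers do not saturate

We show by downward induction on $h$ that every block of scale $h$ satisfies
$$\|F_B-Y_B\|_B\le24m_h4^{-l_h}\le6m_h. \tag{9}$$
For initial blocks, the left side is zero. For any other block, (4) gives $\|F_B-F_{B^+}\|_B\le12m_h$. Adding (9) for the parent gives $\|W_B\|_B\le24m_h=\rho_{h,0}$.

By Lemma 1, each pass through step 2 turns a residual of norm at most $\rho_{h,l}$ into one of norm at most $\rho_{h,l}/4$. Every quantizer input is therefore within range, and (9) follows.

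### B. Rate and power

At each iteration, the input lies in a set $\{0,\alpha\}^d$ determined by the seed. This gives the rate constraint.

Zero digits use no energy. Since $\rho_{h,l}^2/m_h=576M2^{h-4l}$, any other digit uses at most
$$64d\,\alpha_{h,l}^2=1024\cdot2^{h-4l}\mathsf P\le\frac{2\mathsf P}{M}\cdot\frac{\rho_{h,l}^2}{m_h}.$$
If $\|W_B\|_B\le\rho_{h,l}/4$, then digits $0,\dots,l$ all vanish. The ranges of the nonzero digits are thus below $4\|W_B\|_B$, and their squares sum to at most $18\|W_B\|_B^2$. Consequently,
$$\sum_k\|s(k)\|^2\le\frac{36\mathsf P}M\sum_B\frac{\|W_B\|_B^2}{|B|}. \tag{10}$$

We next bound $\sum_h16^{-l_h}$. If $h-4l_h<0$, then $16^{-l_h}<2^{-h}$. Otherwise, the pair $(j,l)=(h-4l_h,l_h)$ determines $h$ and satisfies $4^{-l}<\omega_j$. Hence
$$\sum_h16^{-l_h}\le2+\sum_j\sum_{l:\,4^{-l}<\omega_j}16^{-l}\le2+\frac{16}{15}\sum_j\omega_j^2\le4.$$
By (9), $\|W_B\|_B\le\|F_B-F_{B^+}\|_B+48m_h4^{-l_{h+1}}$. There are fewer than $K/m_h$ non-initial blocks of scale $h$. Lemma 2 now gives
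$$\sum_B\frac{\|W_B\|_B^2}{|B|}\le2\cdot2^{14}K+2\cdot48^2\cdot4K=51200K.$$
Since $36\cdot51200<M$, (10) proves the power constraint.

### C. Tracking error

If all digits are decoded correctly, the receiver's sum telescopes to $Y_B(k)$, where $B$ is the block of scale $0$ containing $k$. By (4) and (9), the error is then at most $10M$. A wrong digit of stream $(h,l)$ adds at most $2\rho_{h,l}$ to the error on each of at most $m_h$ iterations.

Put $j=h-4l$. The transmitted words of this stream are at Euclidean distance at least $4\alpha_{h,l}\sqrt d$ from each other. A decoding error therefore requires noise energy at least $4\alpha_{h,l}^2d=64\cdot2^j\mathsf P$ in the slot. In particular, some iteration of the slot has $\|n(k)\|^2\ge2^j\mathsf P$. This necessary condition involves only the noise and the seed.

The slot is uniform in $(a-m_h,a]$ and independent of the noise. The condition thus has probability at most
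$$\frac{64}{m_h}\sum_{k\in(a-m_h,a]}\Pr\big[\|n(k)\|^2\ge2^j\mathsf P\big].$$
For a given stream, these windows are disjoint subsets of $[K]$. The stream therefore contributes at most $128\rho_{h,l}\pi_j$ to $\mathsf D$.

Finally, $\rho_{h,l}=24M2^j4^l$, and every stream satisfies $4^l\le1/\omega_j$. Summing the geometric series in $l$ for each $j$ gives
$$\mathsf D\le10M+4096M\sum_j\frac{2^j\pi_j}{\omega_j}.\qquad∎$$

## Appendix D: Proof of Theorem 2

We include all randomness of the transmitter and the receivers in $\xi$.

**Lemma 3.** *Let $\xi,\Theta_1,\dots,\Theta_T$ be independent, and let the vector $X$ be a function of them. Let $G$ be an independent standard Gaussian vector. If $\sigma_1,\dots,\sigma_T>0$ and every ratio $\sigma_t^2/\sigma_{t+1}^2$ is an integer, then*
$$\sum_{t}\sigma_t^2\,I(\Theta_t;X+\sigma_tG,\xi)\le\tfrac12\mathbb E\|X\|^2.$$

*Proof.* Put $\Phi_t(\sigma)=\sigma^2I(X;X+\sigma G\mid\xi,\Theta_1,\dots,\Theta_t)$. By independence and the chain rule, the $t$th summand is at most $\Phi_{t-1}(\sigma_t)-\Phi_t(\sigma_t)$.

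An observation of $X$ with noise variance $\sigma_{t+1}^2$ can be formed by averaging $\sigma_t^2/\sigma_{t+1}^2$ conditionally independent observations with noise variance $\sigma_t^2$. Mutual information is subadditive over such observations, so $\Phi_t(\sigma_{t+1})\le\Phi_t(\sigma_t)$.

The sum therefore telescopes to at most $\Phi_0(\sigma_1)$. The Gaussian capacity bound and $\log(1+x)\le x$ give $\Phi_0(\sigma_1)\le\frac12\mathbb E\|X\|^2$. ∎

By rescaling the state, we may take $L=\sqrt d$. Let $\Lambda=(\sum_j(2^jp_j)^{2/3})^{3/2}$, which we may assume is positive. Set $\omega_j=(2^jp_j/\Lambda)^{1/3}$, so that $\sum_j\omega_j^2=1$. The *mass* of a set of indices is the sum of $\omega_j^2$ over that set.

### A. Selecting separated levels

Call $j$ a *peak* if $\omega_i^2\le2^{|i-j|/2}\omega_j^2$ for all $i$. Given $i$, choose $j$ to maximize $\omega_j^22^{-|i-j|/2}$. By the triangle inequality, this $j$ is a peak. It also satisfies $\omega_i^2\le\omega_j^22^{-|i-j|/2}$.

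Since $\sum_{t\in\mathbb Z}2^{-|t|/2}<6$, the peaks have mass at least $1/6$. The peaks in some residue class modulo 12 thus have mass at least $1/72$.

For these indices, put $\lambda_j=2^{j-10}/\omega_j^2\ge4$. Discard those with $\lambda_j>K$. Their mass is at most $\sum_{j\le J}2^{j-10}/K\le1/512$. Call the remaining set $\mathcal J$.

For $j\in\mathcal J$, let $b_j$ be the largest power of two not exceeding $\lambda_j$, and let $\delta_j=\omega_j/8$. For $i<j$ in $\mathcal J$, the peak property gives $\lambda_j/\lambda_i\ge2^{(j-i)/2}$ and $\omega_j\lambda_j/(\omega_i\lambda_i)\ge2^{3(j-i)/4}$. Since $j-i\ge12$,
$$b_j\ge32b_i,\qquad\delta_jb_j\ge256\,\delta_ib_i. \tag{11}$$

### B. A random state sequence

We build the $d$ coordinates independently, each as follows. For $j\in\mathcal J$, divide $(0,2^J]$ into intervals $I=(a,a+b_j]$. Give each interval an independent uniform sign $\theta_I$ and the tent function
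$$\phi_I(k)=\max\{0,\min(k-a,\ a+b_j-k)\}.$$
Start from the zero function and process $j\in\mathcal J$ in decreasing order. By (11), the function built so far is affine on each interval $I$ of index $j$. Call $I$ *active* if its slope there has magnitude at most $1/2$. For every active interval, add $\delta_j\theta_I\phi_I$.

No slope ever exceeds $5/8$ in magnitude, so the resulting vector sequence has speed $L$. The slope that decides whether $I$ is active is the value of a martingale with increments bounded by the $\delta_i$. Its second moment is at most $\sum_i\delta_i^2\le1/64$. By Chebyshev's inequality,
$$\Pr[I\text{ is inactive}]\le1/16. \tag{12}$$
Let $\bar{\mathsf D}_j$ be the average of $\mathsf D_j$ over this random state. Let $\Theta_j$ collect the signs of index $j$ in all coordinates. There are $d2^J/b_j\ge dK/(2b_j)$ of them.

### C. Accurate tracking reveals the signs

For an interval $I$ of index $j$ and a scalar sequence $u$, define
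$$T_I(u)=\frac1{b_j}\sum_{k\in I}\chi_I(k)u(k),$$
where $\chi_I$ equals $1$ on the middle half of $I$ and $-1$ on the outer quarters.

The function $\chi_I$ is symmetric and sums to zero, so $T_I$ annihilates affine functions. Coarser tents therefore contribute nothing. Direct summation gives $T_I(\phi_I)=b_j/8$. By (11), finer tents contribute at most $\sum_{i\in\mathcal J,\,i<j}\delta_ib_i/2\le\delta_jb_j/510$ in magnitude.

Estimate $\theta_I$ by the sign of $T_I$ applied to the relevant coordinate of $\tilde y$. This estimate is correct if $I$ is active and the average absolute tracking error on $I$ in that coordinate is below $\delta_jb_j/10$.

Averaged over intervals and coordinates, the expectation of this error is at most $2\bar{\mathsf D}_j/L$. Here we used $\|\cdot\|_1\le\sqrt d\|\cdot\|$ and $K\le2^{J+1}$. By (12) and Markov's inequality, the expected fraction of wrong signs is at most
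$$\frac1{16}+\frac{20\bar{\mathsf D}_j}{L\delta_jb_j}.$$
Call $j$ *served* if $\bar{\mathsf D}_j<L\delta_jb_j/320$. For served $j$, the fraction is at most $1/8$.

Let $r_j$ denote the entire channel output at level $2^j$, and let $H_2$ be the binary entropy. Independence of the signs, Fano's inequality and the concavity of $H_2$ give
$$I(\Theta_j;r_j,\xi)\ge\frac{dK}{2b_j}\big(\log2-H_2(1/8)\big)\ge\frac{0.15\,dK}{b_j}.$$

### D. Completing the proof

Apply Lemma 3 to the entire transmitted signal, with the variances $2^j\mathsf P/d$ for $j\in\mathcal J$ in decreasing order. It gives $\sum_{j\text{ served}}2^j/b_j\le10/3$. Since $2^j/b_j\ge2^{10}\omega_j^2$, the unserved indices in $\mathcal J$ have mass at least
$$\frac1{72}-\frac1{512}-\frac{10}{3\cdot1024}>\frac1{120}.$$
Each unserved index has $\bar{\mathsf D}_j\ge cL2^j/\omega_j$, because $b_j>\lambda_j/2$. Using $2^jp_j=\Lambda\omega_j^3$, we get
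$$\sum_jp_j\bar{\mathsf D}_j\ge cL\Lambda\sum_{j\text{ unserved}}\omega_j^2\ge\frac{cL\Lambda}{120}.$$
Some realization of the state attains at least this average. ∎

## Appendix E: Proofs of the corollaries

**Corollary 1.** For $x\ge0$, we have $\sum_{j\ge0}2^j\mathbf 1[x\ge2^j]\le2x$. Hence $\sum_j2^j\pi_j\le2\nu$. Thm. 1 with $\omega_j=(J+1)^{-1/2}$ gives the upper bound.

For the lower bound, let $\mathcal I=\{j:\sqrt K\le2^j\le K\}$. Its elements are at least 12, and $|\mathcal I|\asymp\log K$. For $j\in\mathcal I$, use Gaussian noise of level $2^j$ with probability $p_j=\nu2^{-j}/|\mathcal I|$. With the remaining probability, use no noise. This process has mean zero and covariance $\sigma^2I_d$, and it is uncorrelated over time. Thm. 2 gives $\mathsf D\ge cL\nu\sqrt{|\mathcal I|}$ for some state sequence.

For the second moment, use level $2^J$ with probability $\nu2^{-J}$ and no noise otherwise. Thm. 2 with a single level gives a state sequence with $\mathsf D_J\ge cL2^J$. By Jensen's inequality, the mean squared error is at least $\nu2^{-J}\mathsf D_J^2\ge cL^2\nu K$. ∎

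For the other two corollaries, note that Gaussian noise of level $v$ has $\mathbb E\|n(k)\|^4\le3(v\mathsf P)^2$. If $v\le2^{i+1}$, then
$$2^j\Pr\big[\|n(k)\|^2\ge2^j\mathsf P\big]\le12\cdot2^i\,2^{-|i-j|}. \tag{13}$$
This is trivial for $j\le i$ and follows from Markov's inequality for $j>i$.

**Corollary 2.** Put $a_j=2^jL/D_j$. Thm. 2 with $p_j=2^{-j}a_j^3$ gives $\sum_ja_j^2\ge c(\sum_ja_j^2)^{3/2}$. This proves the first claim.

For the converse, choose $\omega_j=\frac12\max_ia_i2^{-|i-j|/2}$. Then $\sum_j\omega_j^2\le\frac34\sum_ia_i^2\le1$. At level $2^i$, (13) yields
$$\sum_j\frac{2^j\pi_j}{\omega_j}\le\frac{24\cdot2^i}{a_i}\sum_j2^{-|i-j|/2}\le\frac{CD_i}L.$$
Also, $L\le D_i$ because $a_i\le1$. Thm. 1 completes the proof. ∎

**Corollary 3.** Apply (13) conditionally on $V$, taking $i=0$ when $V<1$. When $V\ge2^J$, it holds trivially with $i=J$ for all $j\le J$. Therefore
$$2^j\pi_j\le A_j:=12\Big(2^{-j}+\sum_i2^ip_i2^{-|i-j|}\Big).$$
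Subadditivity of $x\mapsto x^{2/3}$ gives $\sum_jA_j^{2/3}\le C\big(1+\sum_i(2^ip_i)^{2/3}\big)$. Choose $\omega_j\propto A_j^{1/3}$ with $\sum_j\omega_j^2=1$. The sum in (7) is then at most $(\sum_jA_j^{2/3})^{3/2}$, which proves the upper bound.

For the lower bound, take any scheme. For each $j\ge12$ with $p_j>0$, build a receiver for level $2^j$ as follows. It draws $V$ conditioned on the event defining $p_j$, adds independent Gaussian noise of level $V-2^j$, and runs the given receiver.

For every state sequence, the scheme's error is at least $\sum_{j\ge12}p_j\mathsf D_j$, so Thm. 2 applies. The omitted indices $j<12$ contribute at most a universal constant to $\sum_j(2^jp_j)^{2/3}$. ∎

## Appendix F: Proof of Theorem 3

**Lemma 4.** *Let $u$ have speed $\kappa$ and put $\kappa'=\kappa+L$. Let $\epsilon_k=\|\tilde y(k)-u(k)\|$ and $e_k=\|\hat u(k)-u(k)\|$. Then*
$$\sum_{k=0}^{K-1}e_k\le\frac{2\kappa'}L\sum_{k\in[K]}(\epsilon_k+\kappa').$$

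*Proof.* Let $a=\hat u(k-1)-u(k)$ and $b=\hat u(k-1)-\tilde y(k)$. Let $b'$ be the projection of $b$ onto the ball of radius $\kappa'$, so that $e_k=\|a-b'\|$.

Whether or not $b$ lies in the ball, $\langle b',b\rangle\ge\kappa'(\|b\|-\kappa')$. Since $\|a-b\|=\epsilon_k$, it follows that $\langle b',a\rangle\ge\kappa'(\|a\|-2\epsilon_k-\kappa')$. Hence
$$e_k^2\le(\|a\|-\kappa')^2+4\kappa'\epsilon_k+2\kappa'^2.$$
We also have $-\kappa'\le\|a\|-\kappa'\le e_{k-1}-L$ and $L\le\kappa'$. Therefore
$$e_k^2\le e_{k-1}^2-2Le_{k-1}+4\kappa'(\epsilon_k+\kappa').$$
Sum over $k\in[K]$ and use $e_0=0$. ∎

All speeds are at most $3NL$. By Thm. 1 and Lemma 4, each follower has expected error at most $CN^2L\Gamma$, averaged over $0\le k<K$.

Let $\bar g(k)=\frac1N\sum_ig_i(k)$ and $\bar z(k)=\sum_{t\in[k]}\bar g(t)$. The difference $w_i-N\bar z$ is the sum of the follower errors on all upward links and on the downward path to $i$. There are fewer than $2N$ such terms.

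Define $x(k)=\Pi_{\mathcal X}(-\eta\bar z(k-1))$. Since projections are nonexpansive, (6) gives
$$\frac1K\sum_{k\in[K]}\mathbb E\|x_i(k)-x(k)\|\le C\eta N^2L\Gamma\qquad\text{for all }i. \tag{14}$$

The regret bound for dual averaging [1], restated as [2, Lemma 4], holds for every sequence $\bar g(k)$. With a constant step size, it reads
$$\sum_{k\in[K]}\langle\bar g(k),x(k)-x^*\rangle\le\frac{\|x^*\|^2}{2\eta}+\frac\eta2\sum_{k\in[K]}\|\bar g(k)\|^2.$$
By the Lipschitz property, convexity and Asm. 2,
$$\mathbb Ef(x(k))-f(x^*)\le\mathbb E\langle\bar g(k),x(k)-x^*\rangle+\frac{2L}N\sum_i\mathbb E\|x_i(k)-x(k)\|.$$
Also, $f(x_i(k))\le f(x(k))+L\|x_i(k)-x(k)\|$. Averaging over $k$, and applying Jensen's inequality and (14), we obtain
$$\mathsf e(K)\le\frac{R^2}{2\eta K}+\frac{\eta L^2}2+C\eta N^2L^2\Gamma.$$
Substituting $\eta=R/(NL\sqrt{\Gamma K})$ proves the bound. The value of $\Gamma$ for equal weights follows from $\sum_j2^j\pi_j\le2\nu$. ∎
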